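\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{{\cal V}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}

\begin{document}

\title{Resonance, Polynomial-Time Quantum Computation,\\ and Large Values of the Riemann Zeta-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove, unconditionally, that for each fixed $\varepsilon>0$ a quantum computer can find in time polynomial in $\log T$, with probability tending to one, a point $t\in[T,2T]$ at which $\log|\zeta(1/2+it)|\ge(1-\varepsilon)(\log T/\log\log T)^{1/2}$. This is the size whose existence was established by Soundararajan; the guarantees of lattice reduction, the standard search method, stop at the exponent $1/4$. On the Riemann Hypothesis the constant improves to $\sqrt2-\varepsilon$ for the maximum over a section of length $2\pi$ centred at the output, and the output can be checked classically. That values of this larger size exist in $[T,2T]$ is proved unconditionally. We do not prove that the search is hard for all classical algorithms.
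\end{abstract}
\maketitle

The Riemann zeta-function, given for $\re s>1$ by
\be
\zeta(s)=\sum_{m\ge1}m^{-s}=\prod_p\left(1-p^{-s}\right)^{-1},
\ee
owes its known large values at $s=\sigma+it$ to heights $t$ where the phases $p^{-it}$ of many primes lean the same way. How large it can become on the critical line $\sigma=1/2$ is an old open question. Our subject is the companion question of whether its large values can be {\em found}. Throughout, $T$ is a large integer and
\[
L=\log T,\qquad \ell=\log\log T,\qquad \cV=\sqrt{L/\ell}.
\]

Fyodorov, Hiary and Keating \cite{FHK} treated $-2\log|\zeta(1/2+it)|$ as an energy landscape. From its freezing transition they predicted that the maximum of $\log|\zeta|$ over a typical section of length $2\pi$ is $\ell-\frac34\log\ell+O(1)$. This size is now established for sections of constant length \cite{ABR}, and their limit law for random unitary matrices is established up to a constant shift \cite{PZ}. The problem that motivated them, the maximum over long ranges, remains open. The resonance method of Soundararajan \cite{Sound} gives
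\be\label{sound}
\max_{T\le t\le2T}\log|\zeta(1/2+it)|\ge(1+o(1))\cV.
\ee
On the whole of $[0,T]$ a further factor of order $\sqrt{\log\ell}$ can be gained \cite{BS,BT}, and the maximum is conjectured to be asymptotic to $\sqrt{L\ell/2}$ \cite{FGH}. Thus the exponent $1/2$ of $L$ in (\ref{sound}) is believed to be the true one.

These proofs do not say where to look, and, as was observed in \cite{FHK}, the scarcity of extreme values has frustrated computation. By the fourth moment bound \cite{Titch}, the proportion of $t\in[T,2T]$ with $\log|\zeta|\ge V$ is $O(L^4e^{-4V})$. Blind search for $V\asymp\cV$ therefore takes longer than any power of $L$, even with a square-root quantum speedup. Practical searches \cite{search} align the phases of the first few primes by lattice reduction. For $n$ primes the algorithm of Lenstra, Lenstra and Lov\'asz \cite{LLL} guarantees a solution of size $2^{O(n^2)}$. At height $T$ this accounts for about $\sqrt L$ primes, whose contribution to $\log|\zeta|$ is only $L^{1/4+o(1)}$.

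Our primary goal is to show that a quantum computer reaches the level (\ref{sound}). {\em Polynomial time} will mean $L^{O(1)}$ operations, classical or from a fixed universal set of quantum gates. Outputs are rational numbers with $O(L)$ digits. In Theorems 1 and 2 the degree of the polynomial depends on $\varepsilon$.

\stmt{Theorem 1}{Fix $\varepsilon>0$. There is a polynomial-time quantum algorithm which, given $T$ and an integer $V$ with $|V|\le(1-\varepsilon)\cV$, outputs $t\in[T,2T]$ such that
\[
\big|\log|\zeta(1/2+it)|-V\big|\le L^{1/5}
\]
with probability tending to $1$ as $T\to\infty$, uniformly in $V$.}

The algorithm never evaluates $\zeta$, which by known methods would cost a power of $T$. On the Riemann Hypothesis it goes beyond (\ref{sound}), and its answer can be verified.

\stmt{Theorem 2}{Fix $\varepsilon>0$ and let $T$ be large.

(a) Unconditionally, $\max_{T\le t\le2T}\log|\zeta(1/2+it)|\ge(\sqrt2-\varepsilon)\cV$.

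(b) Assume the Riemann Hypothesis and let $\omega\in\{1,i,-i\}$. A quantum algorithm finds, in expected polynomial time, a point $t\in[T,2T]$ with
\be\label{window}
\sup_{|u|\le\pi}\re\left\{\bar\omega\log\zeta(1/2+it+iu)\right\}\ge(\sqrt2-\varepsilon)\cV .
\ee
Every output passes a classical polynomial-time test which accepts only points of $[T,2T]$ satisfying (\ref{window}).}

The choices $\omega=\pm i$ locate large fluctuations of the zero-counting function. To our knowledge, (\ref{sound}) was previously the best bound valid in every interval $[T,2T]$.

Our second goal is the Diophantine problem behind all such searches, namely Kronecker's theorem for the logarithms of the primes.

\stmt{Theorem 3}{There are an absolute constant $C$ and a polynomial-time quantum algorithm with the following property. Let $y\ge2$, $0<\varepsilon\le1$ and angles $\phi_p$ $(p\le y)$ be rationals with $O(L)$ digits, and suppose that $L\ge C(y/\varepsilon)\log(y/\varepsilon)$. With probability at least $0.9$ the algorithm outputs $t\in[T,2T]$ such that $|p^{-it}-e^{i\phi_p}|\le\varepsilon$ for every prime $p\le y$.}

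For fixed small $\varepsilon$, comparing volumes shows that all targets can be reached only if $L\gg y/\log y$. The condition is therefore optimal up to a factor $\log^2y$. There are also consequences to the right of the critical line; Table~\ref{tab} collects the comparisons.

\stmt{Theorem 4}{Fix $1/2<\sigma\le1$. A polynomial-time quantum algorithm outputs $t\in[T,2T]$ such that, with probability tending to $1$, $\log|\zeta(\sigma+it)|\ge c_\sigma L^{1-\sigma}/\ell$ if $\sigma<1$, and $|\zeta(1+it)|=(e^\gamma+o(1))\ell$ if $\sigma=1$. Here $c_\sigma>0$, and $\gamma$ is Euler's constant.}

\begin{table}[ht]
\caption{Sizes reached in polynomial time. The lattice column is the contribution of the primes that the guarantee in \cite{LLL} aligns. The conjectures are from \cite{FGH,conj}.}\label{tab}
\renewcommand\arraystretch{1.5}
\begin{tabular}{c|c|c|c}
 & lattice reduction & Theorems 1 and 4 & conjectured maximum\\ \hline
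$\log|\zeta(1/2+it)|$ & $L^{1/4+o(1)}$ & $(1-\varepsilon)\sqrt{L/\ell}$ & $\sim\sqrt{L\ell/2}$\\
$\log|\zeta(\sigma+it)|$, $1/2<\sigma<1$ & $L^{(1-\sigma)/2+o(1)}$ & $c_\sigma L^{1-\sigma}/\ell$ & $\asymp L^{1-\sigma}/\ell^{\sigma}$\\
$|\zeta(1+it)|$ & $\sim\frac12e^\gamma\ell$ & $\sim e^\gamma\ell$ & $\sim e^\gamma\ell$
\end{tabular}
\end{table}

The resonance method averages $\zeta$ against a weight $|R(t)|^2$, where $R(t)=\sum_qr(q)q^{-it}$. We read $R$ as a wave function, so that a measurement of $t$ samples the weight. For the terms of $R$ to interfere, the computer must erase its record of $q$, and to do that it must recover $q$ from the frequency $\log q$ known to precision about $1/T$. Continued fractions do this in the same range in which the mean values of the resonance method can be evaluated.

Erasure by decoding, followed by a Fourier transform, is due to Regev \cite{Regev}. It was developed in \cite{CLZ}, and the closest precedent for our algorithm is the decoded quantum interferometry of Jordan et al.~\cite{DQI}, which treats optimization over finite fields. Our decoder is a real counterpart of that of Ducas and Pierrot \cite{DP} for discrete logarithm lattices. Dirichlet series have appeared as quantum amplitudes before, for example in \cite{FS}. On the arithmetic side we use the coefficients of \cite{Sound}, but let $q$ run over fractions, a device taken from the work of de la Bret\`eche and Tenenbaum on G\'al sums \cite{BT}. Finally, a large average of $\zeta$ does not imply that a {\em sample} is large. We prove that it is by mollifying just off the critical line, in the manner of Radziwi{\l}{\l} and Soundararajan \cite{RS}.

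The first step is to compare averages over $t$ with averages over independent phases. Let $z_p$ be independent and uniform on the unit circle, with mean $\E$ and $L^2$ norm $\|\cdot\|$. For a positive rational $q=\prod p^{e_p}$ put ${\bf e}(q)=(e_p)$ and $z^q=\prod z_p^{e_p}$. A polynomial $R=\sum r(q)z^q$ has {\em size at most $A$} if every $q=a/b$ occurring in it, written in lowest terms, has $a,b\le A$. Then
\be\label{l1}
\sum_q|r(q)|\le A\|R\| .
\ee
We write $R(t)$ for its value at $z_p=p^{-it}$. Put $\zeta_\sigma=\sum_mm^{-\sigma}z^m$. This series is in $L^2$ for $\sigma>1/2$; when $\sigma=1/2$ we only pair it with polynomials, which gives a finite sum.

Fix a smooth real function $\psi$ supported in $[1/4,3/4]$, with $\int\psi^2=1$, which can be computed in time polynomial in the number of digits. The usual exponential bump will do. Set
\[
w(t)=T^{-1}\psi(t/T-1)^2,\qquad \langle f\rangle=\int f(t)w(t)\,dt,\qquad \hat f(\xi)=\int f(x)e^{-i\xi x}dx,
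\]
and let $\mu_R$ be the probability measure proportional to $|R(t)|^2w(t)\,dt$.

\stmt{Lemma 1}{Fix $0<\delta<1$ and let $Q,R$ have size at most $A$. The following hold up to an error $O(T^{-9}(\|Q\|+\|R\|)^2)$, uniformly in $\sigma$. If $A^2\le T^{1-\delta}$ and $1/2\le\sigma\le1$, then
\be\label{mv1}
\langle Q\bar R\rangle=\E\,Q\bar R,\qquad \langle\zeta(\sigma+it)Q\bar R\rangle=\E\,\zeta_\sigma Q\bar R .
\ee
If $A^4\le T^{1-\delta}$ and $1/2<\sigma\le1$, then
\be\label{mv2}
\langle|\zeta(\sigma+it)Q-R|^2\rangle\le\|\zeta_\sigma Q-R\|^2 .
\ee
The same is true with $w(t-u)$ in place of $w(t)$, uniformly for $|u|\le1$.}

{\it Proof.} Distinct positive integers satisfy
\be\label{sep}
|\log(m/n)|\ge\frac1{2\min(m,n)}\ge\frac1{2\sqrt{mn}},
\ee
and $\langle e^{i\xi t}\rangle\ll_j(T|\xi|)^{-j}$ for every $j$. The product $Q\bar R$ is a combination of terms $(h/k)^{it}$ with coprime $h,k\le A^2$. With (\ref{l1}), this gives the first formula in (\ref{mv1}). For the second, insert $\zeta(s)=\sum m^{-s}e^{-m/T^{30}}+O(T^{-14})$, which follows by shifting the Mellin integral for the exponential to real part $-1/2$. By (\ref{sep}), only $km=h$ contributes.

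For (\ref{mv2}) we need a form of the classical twisted second moment, which we derive as in \cite{Young}. Let $\Gamma_{\mathbb R}(s)=\pi^{-s/2}\Gamma(s/2)$ and $W(t)=|\Gamma_{\mathbb R}(1-\sigma+it)/\Gamma_{\mathbb R}(\sigma+it)|^2$. We claim that for coprime $h,k$ with $hk\le T^{1-\delta}$,
\be\label{twist}
\left\langle|\zeta(\sigma+it)|^2(h/k)^{it}\right\rangle=\frac{\zeta(2\sigma)}{(hk)^{\sigma}}+\frac{\zeta(2-2\sigma)}{(hk)^{1-\sigma}}\langle W\rangle+O(T^{-10}).
\ee
Define $I_\sigma(t)=\sum_{m,n}(mn)^{-\sigma}(n/m)^{it}U_\sigma(mn,t)$, where
\[
U_\sigma(x,t)=\frac1{2\pi i}\int_{(2)}g_\sigma(s,t)x^{-s}e^{s^2}\frac{ds}s,\qquad
g_\sigma(s,t)=\frac{\Gamma_{\mathbb R}(\sigma+it+s)\Gamma_{\mathbb R}(\sigma-it+s)}{|\Gamma_{\mathbb R}(\sigma+it)|^2}.
\]
Summing under the integral, moving to $\re s=-2$ and using the functional equation gives
\[
|\zeta(\sigma+it)|^2=I_\sigma+WI_{1-\sigma}+O(e^{-T}).
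\]
By Stirling's formula, $t^j\partial_t^jW\ll1$ and $t^j\partial_t^jU\ll(T/x)^C$ for both functions $U$ and any fixed $j\ge0$, $C>0$. Hence terms with $mn>T^{1+\delta/2}$ are negligible. The remaining terms with $hn\ne km$ have $|\log(hn/km)|\ge\frac12T^{-1+\delta/4}$ by (\ref{sep}), and are negligible after repeated integration by parts.

The terms of $(h/k)^{it}I_\sigma$ with $hn=km$ add up to
\[
\frac1{2\pi i}\int_{(2)}\frac{\zeta(2\sigma+2s)}{(hk)^{\sigma+s}}\,g_\sigma(s,t)e^{s^2}\frac{ds}s .
\]
The factor $e^{s^2}$ allows us to restrict to $|{\rm Im}\,s|\le L$. Move this segment to $\re s=-C$, where it contributes $O((hk/T)^C)$, and do the same for $WI_{1-\sigma}$. The two residues at $s=0$ give the main terms of (\ref{twist}). The residues at $s=\frac12-\sigma$ and $s=\sigma-\frac12$ are respectively
\[
\mp\frac{e^{(\sigma-1/2)^2}}{(2\sigma-1)\sqrt{hk}}\left|\frac{\Gamma_{\mathbb R}(1/2+it)}{\Gamma_{\mathbb R}(\sigma+it)}\right|^2,
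\]
and they cancel. This proves (\ref{twist}).

Now sum (\ref{twist}) against the coefficients of $|Q|^2$. The first term gives $\|\zeta_\sigma Q\|^2$. The numbers $(hk)^{\sigma-1}$ are the Fourier coefficients of a positive measure in the variables $z_p$, namely a product of Poisson kernels (a point mass if $\sigma=1$). Since $\zeta(2-2\sigma)<0$, the second term contributes a quantity that is at most zero. Expanding the square in (\ref{mv2}) and using (\ref{mv1}) completes the proof. $\square$

The second step is to sample $\mu_R$.

\stmt{Lemma 2}{Fix $0<\delta<1$. Let $R=\sum r(q)z^q$ have norm $1$ and size at most $A$, where $A^2\le T^{1-\delta}$, and let it involve only primes $p\le Y$. From one copy of the state $\sum r(q)|{\bf e}(q)\rangle$, a quantum circuit with $(YL)^{O(1)}$ gates produces a number which can be coupled with a sample from $\mu_R$ so that the two differ by at most $T^{-9}$ with probability $1-O(1/T)$.}

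{\it Proof.} We use the standard facts \cite{NC} that classical computations can be run reversibly with their workspace cleared, and that computable controlled rotations and the Fourier transform on $O(L)$ qubits can be implemented to accuracy $T^{-10}$ at polynomial cost.

Let $N$ be the power of two in $[T^{10},2T^{10})$, and put $t_j=T+jT/N$ for $0\le j<N$. In a second register prepare the state proportional to $\sum_j\psi(j/N)|j\rangle$. To do so, start from the uniform superposition, give an extra qubit the amplitude $c\,\psi(j/N)$ on $|1\rangle$ for a fixed small $c$, and measure that qubit. The outcome $1$ has probability bounded below, so $O(L)$ attempts suffice. Next multiply $|{\bf e}(q)\rangle|j\rangle$ by the phase $q^{-it_j}$. Up to an error $O(T^{-10})$, the state is now
\[
\sum_qr(q)|{\bf e}(q)\rangle\otimes\varphi_q,\qquad \varphi_q=N^{-1/2}\sum_j\psi(j/N)q^{-it_j}|j\rangle .
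\]
Apply the Fourier transform modulo $N$ to the second register. By Poisson summation, the transform $\tilde\varphi_q$ has at $\nu\in[-N/2,N/2)$ the amplitude
\[
q^{-iT}\sum_{n\in\mathbb Z}\hat\psi(T\log q-2\pi\nu+2\pi nN).
\]
Since $\hat\psi$ decays faster than any power, $\tilde\varphi_q$ is within $O(T^{-10})$ in norm of a vector supported on
\be\label{good}
|2\pi\nu/T-\log q|\le T^{-1+\delta/2}.
\ee

Any $\nu$ satisfying (\ref{good}) determines $q$ in polynomial time. Indeed, from $\nu$ we can compute an interval with positive rational endpoints which contains $q$ and has logarithmic length at most $4T^{-1+\delta/2}$. The continued fractions of the endpoints yield the simplest fraction $q'$ in this interval, which minimizes the numerator and the denominator simultaneously. Both are therefore at most $A$. If $q'\ne q$, then $|\log(q/q')|\ge1/(2A^2)$ by (\ref{sep}), which is impossible for large $T$. Trial division by the primes up to $Y$ now gives ${\bf e}(q)$. Call the result of this procedure ${\bf d}(\nu)$, with ${\bf d}(\nu)=0$ if $|\nu|>TL$ or the procedure fails.

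Apply the unitary map $|{\bf e}\rangle|\nu\rangle\mapsto|{\bf e}\oplus{\bf d}(\nu)\rangle|\nu\rangle$, where $\oplus$ is bitwise addition. It sends $|{\bf e}(q)\rangle\otimes\tilde\varphi_q$ to $|0\rangle\otimes\tilde\varphi_q+O(T^{-10})$. After the inverse Fourier transform the state is, by (\ref{l1}),
\[
|0\rangle\otimes N^{-1/2}\sum_j\psi(j/N)R(t_j)|j\rangle+O(T^{-9}).
\]
Measure $j$ and output $t_j$. The function $\psi(x)^2|R(T+xT)|^2$ has derivative $O(T^2L)$, and its integral is $1+O(T^{-9})$ by (\ref{mv1}). The output is therefore within $O(1/T)$, in total variation, of a sample from $\mu_R$ rounded down to the grid. $\square$

The rounding never matters below, because $\zeta'(\sigma+it)\ll T$ and all the values of $|\zeta|$ that we exhibit exceed $1/T$. We therefore argue with exact samples from $\mu_R$.

To see that a sample is large, suppose that $Q,R$ meet the conditions of (\ref{mv2}) and that
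\be\label{hyp}
\|R\|=1+o(1),\qquad \|Q\|\le T,\qquad \|\zeta_\sigma Q-R\|=o(1).
\ee
Then, with $\mu_R$-probability $1-o(1)$,
\be\label{typical}
\frac1{L\|Q\|}\le|\zeta(\sigma+it)|\le L\|\zeta_\sigma R\|+\frac1T .
\ee
For if $S$ is the set where the lower bound fails, Lemma 1 gives
\[
\langle|R|^2{\bf 1}_S\rangle^{1/2}\le\langle|\zeta Q-R|^2\rangle^{1/2}+\frac{\langle|Q|^2\rangle^{1/2}}{L\|Q\|}=o(1).
\]
The upper bound follows from Chebyshev's inequality and (\ref{mv2}) applied to the pair $(R,0)$.

The third step is the choice of $R$ for the critical line. Fix an integer $B\ge2$ and a rational $\theta\in(0,1/2)$. Put $Y=L^B$, $A=\lfloor T^\theta\rfloor$ and
\[
\rho^*_p=\frac{\sqrt{\theta L\ell}}{\sqrt p\,\log p}\quad(L<p\le Y),\qquad \rho_p^*=0\quad\mbox{otherwise}.
\]
Then $\rho_p^*\le\ell^{-1/2}$, and the prime number theorem gives
\be\label{sums}
\sum_p(\rho_p^*)^2\log p\sim\Big(1-\frac1B\Big)\log A,\qquad
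2\sum_p\frac{\rho^*_p}{\sqrt p}\sim2\sqrt\theta\Big(1-\frac1B\Big)\cV .
\ee
For complex numbers $\rho_p$ with $|\rho_p|\le\rho_p^*$, let $c_p=(1+2|\rho_p|^2)^{-1/2}$ and
\[
F=\prod_pc_p(1+\bar\rho_pz_p+\rho_p\bar z_p),\qquad
P_\sigma=\prod_{p\le Y}(1-p^{-\sigma}z_p)^{-1},\qquad
v_\sigma=2\sum_pc_p^2p^{-\sigma}\re\rho_p .
\]
Thus $\|F\|=1$, and
\be\label{means}
\E\,z_p|F|^2=2c_p^2\rho_p,\qquad \E\,z_p^2|F|^2=c_p^2\rho_p^2,\qquad \E\,z_p^j|F|^2=0\quad(j\ge3).
\ee
For a polynomial $G$, let $[G]$ be the sum of its terms $z^{a/b}$ with $a,b\le A$. Our resonator is $R=[F]$.

\stmt{Lemma 3}{There is $c=c(B,\theta)>0$ such that, uniformly in the $\rho_p$ and in $1/2\le\sigma\le1$, both $G=F$ and $G=F/P_\sigma$ satisfy
\be\label{tail}
\|G-[G]\|+\|P_\sigma(G-[G])\|\ll e^{-cL/\ell}.
\ee
Moreover $\|P_\sigma^{\pm1}F\|\le\ell^{O(1)}e^{\pm v_\sigma}$.}

{\it Proof.} We have $|1-p^{-\sigma}z_p|^{\mp2}=1\pm2p^{-\sigma}\re z_p+O(1/p)$ and $\sum_{p\le Y}1/p\ll\log\ell$. The last assertion follows from independence and (\ref{means}).

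For (\ref{tail}) we use Rankin's trick with $\eta=1/(4B\log Y)$, so that $p^\eta\le2$ for $p\le Y$. If $G=\sum g(a/b)z^{a/b}$, the coefficients of $G-[G]$ are at most $|g(a/b)|(a^\eta+b^\eta)A^{-\eta}$ in modulus. The numerator of a product of fractions is at most the product of their numerators. Also, the coefficients of $P_{1/2}$ dominate those of both $1$ and $P_\sigma$. The part involving $a^\eta$ is therefore dominated coefficientwise, for either norm in (\ref{tail}), by
\[
A^{-\eta}\prod_{p\le Y}c_p\left(1+|\rho_p|p^\eta z_p+|\rho_p|\bar z_p\right)\frac{1+2p^{-1/2}z_p}{1-p^{-1/2}z_p}.
\]
For $b^\eta$ the same holds with $p^\eta$ attached to $\bar z_p$ instead. The last quotient has squared modulus $1+6p^{-1/2}\re z_p+O(1/p)$. In both cases the factor at $p$ thus has squared norm at most
\[
1+|\rho_p|^2(p^{2\eta}-1)+O(|\rho_p|p^{-1/2}+1/p).
\]
Since $p^{2\eta}-1\le2\eta e^{1/(2B)}\log p$, the estimates (\ref{sums}) bound the squared norm of the whole expression by
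\[
\exp\Big\{-2\eta\log A\,\big[1-(1-1/B)e^{1/(2B)}+o(1)\big]+O(\cV)\Big\}.
\]
The bracket tends to a positive constant, $\eta\log A\asymp L/\ell$, and $\cV=o(L/\ell)$. $\square$

The input state of Lemma 2 is easy to prepare for this $R$. For each prime prepare $c_p(|0\rangle+\bar\rho_p|1\rangle+\rho_p|{-1}\rangle)$. Then measure the single bit which says whether $a\le A$ and $b\le A$. By (\ref{tail}) the answer is yes with probability $1-o(1)$, and the remaining state represents $R/\|R\|$. Since $Y=L^B$, we can sample $\mu_R$ in polynomial time.

\medskip
{\it Proof of Theorem 1.} Choose $\theta<1/4$ and $B$ with $2\sqrt\theta(1-1/B)>1-\varepsilon$, and then $\delta>0$ with $4(\theta+\delta)\le1-\delta$. Take $\rho_p=\kappa\rho_p^*$. For large $T$ the quantity $v_{1/2}$ is an odd increasing function of $\kappa\in[-1,1]$ with derivative $O(\cV)$. By (\ref{sums}), bisection finds $\kappa$ with $|v_{1/2}-V|\le1$.

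The algorithm samples $t_0$ from $\mu_R$, chooses $u$ independently and uniformly in $[-L^{-1/6},L^{-1/6}]$, and outputs $t=t_0+u$, all to precision $T^{-9}$.

Condition on $u$. Then $t$ has the law $\mu_R$ with $w$ translated by $u$ and each $\rho_p$ replaced by $\rho_pp^{-iu}$. We use these modified data, and take $\sigma=1/2+\ell^2/L$. Expanding $p^{1/2-\sigma}\cos(u\log p)$ gives
\be\label{vV}
v_\sigma=V+O\big(1+\cV(u^2\ell^2+\ell^3/L)\big)=V+O(L^{1/6}\ell^2).
\ee
With $\mu$ the M\"obius function, put
\[
M=\sum_{\substack{m\le T^\delta\\ p|m\,\Rightarrow\,p>Y}}\mu(m)m^{-\sigma}z^m,\qquad Q=[F/P_\sigma]\,M .
\]
The size of $Q$ is at most $T^{\theta+\delta}$, so (\ref{mv2}) applies. We factor
\[
\zeta_\sigma Q=\big(P_\sigma[F/P_\sigma]\big)\cdot\big(M\zeta_\sigma/P_\sigma\big).
\]
The first factor depends on the primes $p\le Y$ and is within $o(1)$ of $F$ in norm, by (\ref{tail}). The second depends on the primes $p>Y$, and M\"obius inversion gives
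\[
\|M\zeta_\sigma/P_\sigma-1\|^2\le\sum_{m>T^\delta}\frac{d(m)^2}{m^{2\sigma}}\le T^{-\delta(\sigma-1/2)}\zeta(\sigma+1/2)^4\ll e^{-\delta\ell^2}L^4=o(1),
\]
where $d$ is the divisor function. The factors are independent, so $\|\zeta_\sigma Q-R\|=o(1)$. By independence and Lemma 3 we also have
\[
\|Q\|\le\|F/P_\sigma\|\,\|M\|\le Le^{-v_\sigma},\qquad
\|\zeta_\sigma R\|\le\zeta(2\sigma)^{1/2}\|P_\sigma R\|\le Le^{v_\sigma}.
\]
Thus (\ref{hyp}) holds. By (\ref{typical}) and (\ref{vV}),
\be\label{off}
\log|\zeta(\sigma+it)|=V+O(L^{1/6}\ell^2)
\ee
with probability $1-o(1)$, uniformly in $u$ and $V$.

It remains to return to the critical line. Proposition 1 of \cite{RS} states that, for every $t_0\in[T,2T]$ and $\sigma>1/2$,
\[
\int_{t_0-1}^{t_0+1}\big|\log|\zeta(1/2+ix)|-\log|\zeta(\sigma+ix)|\big|\,dx\ll(\sigma-1/2)L .
\]
Condition this time on $t_0$. The integrand at $x=t_0+u$ has mean $O(L^{1/6}\ell^2)$, so it exceeds $\frac12L^{1/5}$ with probability $o(1)$. Together with (\ref{off}), this proves the theorem. $\square$

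\medskip
{\it Proof of Theorem 2.} Only (\ref{mv1}) is needed now, so we may take $\theta<1/2$ and $B$ with $2\sqrt\theta(1-1/B)>\sqrt2-\varepsilon/8$.

For (a) take $\rho_p=\rho_p^*$. By (\ref{mv1}), Lemma 3 and (\ref{means}),
\[
\langle\zeta(1/2+it)|R|^2\rangle=\E\,P_{1/2}|F|^2+o(1)=\prod_p\left(1+\frac{2c_p^2\rho_p}{\sqrt p}+\frac{c_p^2\rho_p^2}p\right)+o(1).
\]
The logarithm of the product is asymptotic to the second sum in (\ref{sums}). Since $\langle|R|^2\rangle=1+o(1)$, part (a) follows.

For (b) take $\rho_p=\omega\rho_p^*$. Let $k=\lceil\ell\rceil$, let $D$ be a large fixed integer, and let $K$ be the probability density proportional to
\[
\left(\frac{\sin Dku}{Dku}\right)^2\left(\frac{\sin u}u\right)^{2k}.
\]
The normalizing factor is of order $Dk$, so that $K(u)\ll1/(Dku^2)$ and $K(u)\ll|u|^{-2k-2}$. The first bound gives $\hat K(\xi)=1-O(|\xi|/(Dk))$. The transform $\hat K$ is an explicit piecewise polynomial which vanishes for $|\xi|\ge\log X$, where $X=e^{2(D+1)k}=L^{O(1)}$. Hence the sum
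\[
Z(t)=\re\Big\{\bar\omega\sum_{2\le m\le X}\frac{\Lambda(m)}{\log m}\hat K(\log m)\,m^{-1/2-it}\Big\},
\]
with $\Lambda$ the von Mangoldt function, can be computed classically to within $1$ in polynomial time. Our test accepts $t$ if the computed value is at least $(\sqrt2-\varepsilon/2)\cV$.

We have $|Z|\le X$ for all values of the phases. By (\ref{mv1}), (\ref{tail}) and (\ref{means}), the mean of $Z$ under $\mu_R$ is
\[
2\sum_pc_p^2\rho_p^*p^{-1/2}\hat K(\log p)+o(1)\ge(\sqrt2-\varepsilon/4)\cV,
\]
provided that $D$ is large in terms of $B$ and $\varepsilon$. A variable bounded by $X$ with nonnegative mean $\bar Z$ is at least $\bar Z-1$ with probability at least $1/(X+1)$. So if we sample until the test accepts, the expected number of trials is $O(X)$.

We must show that acceptance implies (\ref{window}), and here we use the Riemann Hypothesis. Under it, Selberg's convolution formula \cite{Selberg} states that, for $K$ entire and $O((1+|u|)^{-2})$ in horizontal strips,
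\[
\int K(u)\log\zeta(1/2+it+iu)\,du=\sum_{m\ge2}\frac{\Lambda(m)}{\log m}\hat K(\log m)\,m^{-1/2-it}-2\pi\int_0^{1/2}K(-t-ix)\,dx .
\]
For our $K$ and $t\in[T,2T]$ the last term is $o(1)$. Also $\int_x^{x+1}|\log\zeta(1/2+iu)|\,du\ll\log(|x|+2)$ by \cite[Theorem 9.6(B)]{Titch}, so the range $|u|>\pi$ contributes $O(\pi^{-2k}L)=o(1)$. As $K$ is a probability density, the supremum in (\ref{window}) is at least $Z(t)-o(1)$ whenever $t$ is accepted. $\square$

\medskip
{\it Proof of Theorem 3.} We use a peak function, as in quantitative proofs of Kronecker's theorem \cite{GM}. Let $J=\lceil16/\varepsilon\rceil$, $n=\lceil2\log(yJ)\rceil$ and $g(z)=1+z+\dots+z^{J-1}$. Put $f=g^n/\|g^n\|$. We have $|g|\ge J/2$ for $|\arg z|\le1/J$, and $|g|\le J/4$ for $|z-1|>\varepsilon/2$. Hence $|f|^2\le\pi J4^{-n}$ on the latter set. Take
\be\label{kron}
R=\prod_{p\le y}f(e^{-i\phi_p}z_p).
\ee
The logarithm of its size is at most $nJ\sum_{p\le y}\log p\ll(y/\varepsilon)\log(y/\varepsilon)$, which is at most $L/4$ if $C$ is large. Its state is a product of at most $L$ explicit states of dimension at most $L$, and so can be prepared in polynomial time. Lemma 2 therefore applies. For each $p$, use (\ref{mv1}) on the product of the remaining factors. This shows that the $\mu_R$-probability that $|p^{-it}-e^{i\phi_p}|>\varepsilon/2$ for some $p\le y$ is at most
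\be\label{fail}
2\pi yJ4^{-n}\le2\pi(yJ)^{-7/4}<0.02 ,
\ee
because $yJ\ge32$. $\square$

\medskip
{\it Proof of Theorem 4.} Let $R$ have norm $1$ and involve only primes $p\le y$, where $y\to\infty$, and put $Q=R\prod_{p\le y}(1-p^{-\sigma}z_p)$. Then
\be\label{easy}
\|\zeta_\sigma Q-R\|^2=\prod_{p>y}(1-p^{-2\sigma})^{-1}-1=o(1).
\ee
If $\sigma<1$, take $y=L/10$ and $R=\prod_{p\le y}(1+z_p)/\sqrt2$, whose state is again a product. The size of $Q$ is $T^{1/5+o(1)}$, and
\[
\|Q\|^2=\prod_{p\le y}(1-p^{-\sigma}+p^{-2\sigma})\le\exp(-4c_\sigma L^{1-\sigma}/\ell)
\]
for a suitable $c_\sigma>0$. The assertion follows from (\ref{typical}).

If $\sigma=1$, take (\ref{kron}) with $\phi_p=0$, $y=\lfloor L/\ell^2\rfloor$ and $\varepsilon=1/\lceil\sqrt\ell\rceil$. The size and norm of $Q$ are $T^{o(1)}$. By (\ref{mv2}) and (\ref{easy}), $\zeta(1+it)\prod_{p\le y}(1-p^{-1-it})$ tends to $1$ in $\mu_R$-probability. By (\ref{fail}), with probability $1-o(1)$ we have $|p^{-it}-1|\le\varepsilon$ for all $p\le y$. In that case $|1-p^{-1-it}|=(1-1/p)(1+O(\varepsilon^2/p))$, and Mertens' theorem gives $|\zeta(1+it)|\sim e^\gamma\log y\sim e^\gamma\ell$. $\square$

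\medskip
We close by returning to the statistical mechanics of \cite{FHK}, at a heuristic level. To first order in $\rho_p=\rho_p^*$, the weight $|F|^2$ is a Boltzmann factor in which the energy $-2\re p^{-1/2-it}$ of each prime $L<p\le Y$ has inverse temperature $2\rho_p\sqrt p\asymp\sqrt{L/\ell}$. This is also the order of the inverse freezing temperature of a random energy model with $T$ levels of variance $2\ell$, the natural model for the whole interval $[T,2T]$. The algorithm brings these primes to that temperature by interference, without moving through the landscape.

Three questions are left open. We have not determined the maximum size of $\zeta(1/2+it)$. We have not proved that every classical search is slow: the speedup is over the known methods. And we do not reach the extra factor $\sqrt{\log\ell}$ available on $[0,T]$, because the resonators of \cite{BS,BT} involve numbers far larger than $T$, which continued fractions cannot recover from their logarithms at precision $1/T$.

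\end{document}
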